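# WHEN IS A²PS ASYMPTOTICALLY ACCURATE? SHARP SAMPLING RATES AND A THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A²PS replaces the denoising posterior by a Gaussian and runs Langevin dynamics with the resulting posterior score. Its analysis gives a local score error $O(\rho^2)$ at noise level $\rho$, where the prior has a smooth positive density, but does not bound the error of the samples. We prove a total variation bound that needs no density, holds in finite time, and allows an imperfect drift. For compact connected data whose small balls have polynomial mass, the error is $\tilde O(\rho^2)$ on finite unions of manifolds and $\tilde O(\rho^{3-D})$ on arbitrary sets of dimension $D$. The exponent $3-D$ is optimal, and convergence can fail at $D=3$. On unions of manifolds, and whenever $D<3$, the sampler converges for every smooth measurement operator if and only if the support is connected. We also find the leading local score error, which improves $O(\rho^2)$ to $O(\rho^4)$ for linear measurements.

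## 1 INTRODUCTION

In a noisy inverse problem one observes $y=A(X)+\mathcal N(0,\Sigma_y)$ and wants to sample $X$ given $y$. If $X$ has prior $\pi$, the target is

$$\pi_y\propto e^{\ell}\pi,\qquad \ell(x)=-\tfrac12\|A(x)-y\|^2_{\Sigma_y^{-1}}.\tag{1}$$

A diffusion or flow model supplies the score of a noised version of $\pi$. The score of the noised posterior has to be approximated.

A²PS (Anonymous, 2026) does this with a moment-matched Gaussian. Its main result (Theorem 3.1, Proposition 3.2 and Corollary 3.3 there) concludes that the estimated score has error $O(\rho^2)$ on compact subsets of a region where $\pi$ has a smooth positive density. The authors infer that Langevin re-equilibration gives asymptotically accurate samples. They leave finite-time guarantees and imperfect learned fields open.

The passage from scores to samples is delicate. The estimated score need not be a gradient, so its equilibrium is not explicit. Its error is large where the density is small, and those regions set the relative weights of the modes. We determine when the passage is valid, and at what rate.

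The paper makes three contributions:

- We bound the total variation error of the sampler for priors with compact connected support, in finite time and with an imperfect drift (Theorem 3.2).
- We show that the resulting exponent $3-D$ is optimal and that connectedness is necessary (Theorems 3.4 and 3.5).
- Under the original smoothness hypothesis, we identify the $\rho^2$ term of the score error and show that it vanishes for linear operators (Proposition 3.1).

## 2 PRELIMINARIES

**Endpoint coordinates.** An affine change of variables turns any Gaussian generative path into $Z=X+\rho G$, with $G\sim\mathcal N(0,I_d)$. We take $0<\rho\le1/2$ and $A\in C^2$, and assume that $\pi$ has support $S\subset B(0,R)$. Constants $c,C$ depend only on $d,R,\ell$ unless stated otherwise.

Let $\phi_\rho$ be the density of $\rho G$. Put $p=\pi*\phi_\rho$ and $p_y=\pi_y*\phi_\rho$, with scores $s$ and $s_y$. Let $\gamma_z$ be the law of $X$ given $Z=z$, with mean $\mu(z)$, covariance $\Sigma(z)$, and $v=\operatorname{Tr}\Sigma$. Differentiation under the integral gives

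$$s=\frac{\mu-z}{\rho^2},\qquad \nabla_z\gamma_z(f)=\frac{\operatorname{Cov}_{\gamma_z}(X,f)}{\rho^2},\qquad \nabla\mu=\frac{\Sigma}{\rho^2}.\tag{2}$$

**The A²PS score.** The estimator is

$$\tilde s=\frac{\tilde\mu-z}{\rho^2},\qquad \tilde\mu=\mu+\Sigma^{1/2}w,\qquad w\in\arg\min_w\Big\{\tfrac12|w|^2-\ell(\mu+\Sigma^{1/2}w)\Big\}.\tag{3}$$

These are Equations (9)–(10) of Anonymous (2026), written so that $\Sigma$ may be singular. Any measurable choice of minimizer is allowed. Comparison with $w=0$ gives $|w|^2\le-2\ell(\mu)\le C$. Hence $\tilde\mu$ is bounded, and

$$\tilde\mu-\mu=\Sigma\nabla\ell(\tilde\mu),\qquad |\tilde\mu-\mu|\le Cv.\tag{4}$$

**Langevin dynamics.** We study

$$dZ_\tau=b(Z_\tau)\,d\tau+\sqrt2\,dW_\tau,\qquad b=\tilde s+\xi,\qquad \sup|\xi|\le\delta.\tag{5}$$

The measurable field $\xi$ represents learning and optimization error. Let $q_\tau$ be the law of $Z_\tau$, and let $\bar q_T=T^{-1}\int_0^Tq_\tau\,d\tau$ be the law at a uniformly random time. The drift is a bounded perturbation of $-z/\rho^2$. The process therefore has a unique invariant law $q_\infty=\bar q_\infty$, to which it converges in total variation (Meyn & Tweedie, 1993). We call A²PS *asymptotically accurate* if, with $\xi=0$, $\mathrm{TV}(q_\infty,p_y)\to0$ as $\rho\to0$.

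**Poincaré constants.** Let $C_P(\nu)$ be the best constant in $\operatorname{Var}_\nu f\le C_P(\nu)\int|\nabla f|^2d\nu$. We use three standard facts (Bakry et al., 2014):

- Reweighting $\nu$ by a function with values in $[1/k,k]$ changes $C_P$ by a factor of at most $k^2$.
- If $-\nabla^2\log\nu\succeq aI$ with $a>0$, then $C_P(\nu)\le1/a$.
- For any probability measure $\pi'$, $\rho^2\le C_P(\pi'*\phi_\rho)\le C_P(\pi')+\rho^2$.

If the support of $\pi'$ has diameter at most $\rho$, its conditional covariance is at most $\rho^2I/4$. Then (2) and the second fact give

$$C_P(\pi'*\phi_\rho)\le\tfrac43\rho^2.\tag{6}$$

## 3 FROM ACCURATE SCORES TO ACCURATE SAMPLES

(Appendices A–D contain the proofs of Proposition 3.1 and the three theorems.)

### 3.1 THE POSTERIOR SCORE ERROR

Let $\hat p\propto p\,e^{\ell(\mu)}$. Its score is the one used by DPS (Chung et al., 2023).

**Proposition 3.1.** *(a) For every prior as above, $\tilde s=\nabla\log\hat p+\omega$, where*

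$$\mathrm{TV}(\hat p,p_y)\le C\rho^2,\qquad|\omega|\le Cv^2/\rho^2,\qquad\int e^{v/4\rho^2}dp\le2^{d/2}.$$

*(b) Let $A$ be smooth. Let $\pi$, not necessarily compactly supported, have a smooth positive density on an open set $U$. Uniformly on compact subsets of $U$,*

$$\tilde s-s_y=-\tfrac12\rho^2\,\nabla\Delta\ell+O(\rho^4).$$

For linear $A$ we have $\nabla\Delta\ell=0$. The original bounds, $O(\rho^4)$ for the conditional mean and $O(\rho^2)$ for the score, then improve to $O(\rho^6)$ and $O(\rho^4)$. Wherever $\nabla\Delta\ell\ne0$, the original orders are exact.

### 3.2 ACCURACY OF RE-EQUILIBRATION

Two quantities describe the prior at scale $\rho$:

$$h=\log\frac e\rho+\sup_{x\in S}\log\frac1{\pi(B(x,\rho^2))},\qquad \Lambda=\inf\Big\{\sum_i\sqrt{C_P(\pi_i*\phi_\rho)}\ :\ \pi=\sum_iw_i\pi_i\Big\}.$$

The infimum is over finite mixtures of probability measures. Both quantities are finite, and $\Lambda\ge\rho$.

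**Theorem 3.2.** *Let $S$ be connected and $q_0\le e^hp$. For every $T\in[e^{Ch},\infty]$,*

$$\mathrm{TV}(\bar q_T,p_y)\le C\,h\,\Lambda\,(\rho^2h^2+\delta)+C\rho^2.\tag{7}$$

In particular, the dynamics may start from an unconditional sample, $q_0=p$.

Call $\pi$ *regular* if there are $c,k>0$ with $\pi(B(x,t))\ge ct^k$ for all $x\in S$ and $0<t\le1$. Then $h=O(\log(1/\rho))$. Say that $S$ has *dimension at most $D$* if it can be covered by $O(t^{-D})$ balls of radius $t$. A *manifold mixture* is a finite mixture of measures, each with a density bounded above and away from zero on a compact connected smooth submanifold or a compact convex set. The pieces may have any dimensions and may meet in any way.

**Corollary 3.3.** *Let $\pi$ be regular with connected support, and let $q_0\le e^hp$. For all $T\ge\rho^{-C}$, with constants now depending on $\pi$,*

$$\mathrm{TV}(\bar q_T,p_y)\le C\log^3(e/\rho)\cdot\begin{cases}\rho^2+\delta&\text{if $\pi$ is a manifold mixture},\\ \rho^{3-D}+\rho^{1-D}\delta&\text{if $S$ has dimension at most $D$, where $D\ge1$}.\end{cases}$$

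Indeed, each piece of a manifold mixture satisfies a Poincaré inequality, so $\Lambda=O(1)$. In the second case, partition $S$ into $O(\rho^{-D})$ sets of diameter at most $\rho$. Then (6) gives $\Lambda=O(\rho^{1-D})$.

### 3.3 SHARPNESS AND NECESSITY

In this subsection $\xi=0$, so the prior's mean and covariance are exact.

**Theorem 3.4.** *For every $D\in(1,3]$ there is a regular prior on $\mathbb R^3$, with connected support of dimension at most $D$, that has the following property. For $A(x)=x_1$, $y=0$ and $\Sigma_y=1$,*

$$\mathrm{TV}(q_\infty,p_y)\ge c\rho^{3-D}\quad\text{along a sequence }\rho\to0.$$

**Theorem 3.5.** *For every regular prior with disconnected support, there is a smooth scalar operator $A$ such that, for $y=0$ and $\Sigma_y=1$,*

$$\liminf_{\rho\to0}\mathrm{TV}(q_\infty,p_y)>0.$$

Together with Corollary 3.3, these theorems give a characterization.

**Corollary 3.6.** *Let $\pi$ be a manifold mixture, or a regular prior whose support has dimension at most $D<3$. Then A²PS is asymptotically accurate for every smooth measurement model if and only if $S$ is connected. The equivalence fails for $D=3$.*

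*Remark 3.7 (A gradient alternative).* Both failures disappear if the approximation is made in the potential, as in the second-order expansion of Rout et al. (2024). For smooth $A$, put

$$\ell_2=\ell(\mu)+\tfrac12\big\langle\Sigma,(\nabla^2\ell+\nabla\ell\,\nabla\ell^\top)(\mu)\big\rangle.$$

Taylor's formula gives $|\ell_2-\log\gamma_z(e^\ell)|\le C\gamma_z(|X-\mu|^3)$. The drift $s+\nabla\ell_2$ has equilibrium proportional to $pe^{\ell_2}$, which is therefore within $C\rho^3$ of $p_y$ for every compactly supported prior. The cost is one more derivative of the denoiser.

## 4 ADDITIONAL RELATED WORK

**Guided sampling.** Moment-matched guidance appears in Boys et al. (2024). Porteous et al. (2026) express the bias of the DPS reverse process by a Feynman–Kac formula. The closest corrector analysis is that of Williams et al. (2026), who run Langevin dynamics on $\hat p$ and bound the guidance error by $O(\rho)$ in $L^2$. Their drift is a gradient, so its equilibrium is explicit. Our theorems concern the additional field $\omega$. Li et al. (2025) prove weak recovery on one smooth manifold when the score of the output law has uniform error $o(1)$. For non-gradient tempered dynamics, they assume a WKB form of the equilibrium.

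**Perturbation of equilibria.** Standard bounds multiply the drift error by a global contraction or functional-inequality constant (Huggins & Zou, 2017; Bogachev et al., 2018). Bounds free of mixing times are known for finite chains (O'Cinneide, 1993; Thiede et al., 2015), and they motivated our approach. Lemma B.1 localizes the Fisher information estimate of Bogachev et al. to level sets, with time averaging as in Balasubramanian et al. (2022). Lemma B.2 adapts the iteration of Gromov & Milman (1983). Applying Poincaré inequalities to each mixture component follows Koehler et al. (2024), among others.

## 5 EXAMPLES AND DISCUSSION

**A bottleneck.** Let $\pi$ be uniform on $[0,1]^d\cup[-1,0]^d$. Testing with $\sum_iz_i/\rho$, clipped to $[-1,1]$, gives $C_P(p)\ge c\rho^{2-d}$. A bound of the usual form $\rho^2\sqrt{C_P(p)}$ thus fails to vanish when $d\ge6$. Corollary 3.3 gives $\tilde O(\rho^2)$ for every $d$.

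**A gap.** Let $\pi$ be uniform on $\{-1,1\}$, with $A(x)=x$ and $\Sigma_y=1$. Then $\Sigma=1-\mu^2$ and $\tilde s-s=\mu'(y-\mu)/(2-\mu^2)$. The equilibrium log-odds of the two modes tend to

$$\int_{-1}^1\frac{y-\mu}{2-\mu^2}\,d\mu=\sqrt2\log(1+\sqrt2)\,y\approx1.25\,y,$$

whereas the true log-odds are $2y$. So the failure also occurs with linear measurements.

**The role of dimension three.** Crossing a gap of length $\varepsilon$ distorts the log-odds by order $\varepsilon^3$. A set of dimension $D$ can force a path through $\varepsilon^{-D}$ such gaps, and Appendix C arranges for the distortions to add up. This cannot prevent convergence for a regular connected prior in the plane, which is where the controlled study of Anonymous (2026) takes place.

## 6 CONCLUSION

We have turned the local score estimate for A²PS into a sampling guarantee with an optimal exponent, and shown that it requires connected support. The results concern continuous-time dynamics with the full covariance and no extra guidance weight. Their constants and time exponent depend on the ambient dimension, and drift errors are measured uniformly. Discretization and the isotropic covariance surrogate are not analyzed.

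## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOF OF PROPOSITION 3.1

(a) By (2) and (4), $\omega=\rho^{-2}\Sigma[\nabla\ell(\tilde\mu)-\nabla\ell(\mu)]$, so $|\omega|\le Cv^2/\rho^2$. Since $v(Z)\le\rho^2\,\mathbb E[|G|^2\mid Z]$, Jensen's inequality gives the exponential moment. Finally, $p_y\propto p\,\gamma_z(e^\ell)$, and Taylor's formula at $\mu$ gives $|\gamma_z(e^\ell)-e^{\ell(\mu)}|\le Cv$. Integrating against $p$ proves the total variation bound.

(b) Write the density on $U$ as $e^g$. Mass at positive distance from $z$ contributes exponentially little to $p(z)$ and its derivatives. Taylor expansion therefore gives, in every $C^k$ norm on compact subsets of $U$,

$$\log p=g+\tfrac12\rho^2(\Delta g+|\nabla g|^2)+O(\rho^4).$$

Up to a constant, the same holds for $p_y$ with $g+\ell$ in place of $g$. Hence

$$s_y-s=\nabla\ell+\rho^2\big[\tfrac12\nabla\Delta\ell+\nabla^2\ell\,(\nabla g+\nabla\ell)+\nabla^2g\,\nabla\ell\big]+O(\rho^4).$$

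By (2), $\mu=z+\rho^2\nabla g+O(\rho^4)$ and $\Sigma/\rho^2=I+\rho^2\nabla^2g+O(\rho^4)$. The minimizer $w$ is locally bounded, so (4) holds locally and gives $\tilde\mu=z+\rho^2(\nabla g+\nabla\ell)+O(\rho^4)$. Substituting into $\tilde s-s=\rho^{-2}\Sigma\nabla\ell(\tilde\mu)$ reproduces the last display without the term $\frac12\rho^2\nabla\Delta\ell$. □

## B PROOF OF THEOREM 3.2

### B.1 DEFINITIONS AND COMPARISON LEMMAS

Let $Q_\tau$ be the semigroup of (5), and put $r(z)=\operatorname{dist}(z,S)$. With $t=\tau/\rho^2$, variation of constants gives

$$|Z_\tau-e^{-t}Z_0-n_t|\le\sup|\tilde\mu+\rho^2\xi|,\qquad n_t\sim\mathcal N\big(0,\rho^2(1-e^{-2t})I\big).\tag{8}$$

The definition of $\bar q_T$ gives

$$\mathrm{TV}(\bar q_TQ_\tau,\bar q_T)\le\tau/T.\tag{9}$$

Constants and powers of $1/\rho$ can be absorbed into $e^{Ch}$.

**Lemma B.1.** *Let $\nu$ be a positive $C^1$ probability density such that $g=b-\nabla\log\nu$ is bounded. Let $q_0\le e^hp$, $T\in(0,\infty]$ and $u=\log(1+\bar q_T/\nu)$. For every Borel set $I\subset\mathbb R$,*

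$$\int_{u\in I}|\nabla u|^2d\nu\le\int_{u\in I}|g|^2d\nu+\frac2T.$$

*Proof.* The flux $j=\nabla\bar q_T-b\bar q_T$ satisfies $\operatorname{div}j=(q_T-q_0)/T$ in distributions. The right side is zero when $T=\infty$.

We first check regularity. Let $k_\tau$ be the density of the Ornstein–Uhlenbeck process with drift $-z/\rho^2$ and initial law $q_0$. On bounded time intervals, $k_\tau$ has a Gaussian upper bound, and Girsanov's theorem bounds $\int q_\tau^2/k_\tau$. So the $L^2$ norms of $q_\tau$ on unit balls have Gaussian decay. The same holds for $q_\infty=q_\infty Q_1$, whose tails are Gaussian by (8). The interior estimate for $\Delta\bar q_T=\operatorname{div}(b\bar q_T)+(q_T-q_0)/T$ now gives $\bar q_T\in W^{1,2}_{\rm loc}$ and $j\in L^1\cap L^2$.

Put $f=\bar q_T/\nu$, so that $j=\nu(\nabla f-fg)$. Let $\Psi(t)=\int_0^t1_I(a)e^{-a}da$, which lies in $[0,1]$ for $t\ge0$. Then

$$\nabla\Psi(u)\cdot j=1_I(u)\Big(|\nabla u|^2-\frac f{1+f}\,g\cdot\nabla u\Big)\nu\ \ge\ \tfrac12\,1_I(u)\big(|\nabla u|^2-|g|^2\big)\nu.$$

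Test the equation for $j$ against $\Psi(u)$ times cutoffs increasing to $1$. The cutoff error vanishes because $j\in L^1$, and the source contributes at most $1/T$. □

**Lemma B.2.** *Let $\nu=\sum_iw_i\nu_i$ be a finite mixture with $C_P(\nu_i)\le\lambda_i^2$, and put $\lambda=\sum_i\lambda_i$. Let $\beta>0$ and $\eta=2^{-n}$ with $n\ge1$. Suppose $u\in W^{1,2}_{\rm loc}$ satisfies, for every Borel set $I$,*

$$\int_{u\in I}|\nabla u|^2d\nu\le\beta^2\big(\nu(u\in I)+\eta\big).\tag{10}$$

*If $m$ is a median of $u$ under $\nu$, then*

$$\nu(|u-m|>5n\beta\lambda)\le6\eta\,C_P(\nu)/\lambda^2.$$

*Proof.* A function with median zero has second moment at most twice its variance. Let $m_i$ be a median of $u$ under $\nu_i$. Starting from $I_0=\mathbb R$, define

$$\chi_{ik}(t)=\int_{m_i}^t1_{I_k},\qquad I_{k+1}=\{t\in I_k:|\chi_{ik}(t)|\ge2\beta\lambda_i\text{ for all }i\}.$$

Each step removes Lebesgue measure at most $4\beta\lambda$. Apply the Poincaré inequality for $\nu_i$ to $\chi_{ik}(u)$, which has median zero:

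$$\nu_i(u\in I_{k+1})\le\frac1{2\beta^2}\int_{u\in I_k}|\nabla u|^2d\nu_i.$$

Summing with weights $w_i$ and using (10) gives $\nu(u\in I_{k+1})\le\frac12(\nu(u\in I_k)+\eta)$. Hence $\nu(u\in I_n)\le2\eta$.

Now let $\chi(t)=\int_m^t1_{I_n}$. By (10), $\int\chi(u)^2d\nu\le6C_P(\nu)\beta^2\eta$. Also $|u-m|\le|\chi(u)|+4n\beta\lambda$. Markov's inequality at level $\beta\lambda$ completes the proof. □

**Local pieces.** Let $\{x_j\}$ be a maximal $\rho/2$-separated subset of $S$. It has at most $C\rho^{-d}$ points. Let $w_j=\pi(B(x_j,\rho/2))\ge e^{-h}$, and let $p_j$ be the normalized restriction of $\pi$ to this ball, convolved with $\phi_\rho$. Then $p\le\sum_jw_jp_j\le Cp$, and (6) applies to each $p_j$.

**Lemma B.3.** *Let $m_j=\int u\,dp_j$ and $\mathcal E=\int|\nabla u|^2dp$. Then*

$$\operatorname{Var}_{p_j}u\le Ce^h\mathcal E,\qquad(m_j-m_k)^2\le Ce^h\mathcal E\exp\frac{(|x_j-x_k|+3\rho)^2}{8\rho^2}.$$

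*If $S$ is connected, then $C_P(p)\le e^{Ch}$.*

*Proof.* The first bound follows from (6). For the second, use

$$(m_j-m_k)^2\int\min(p_j,p_k)\le2\operatorname{Var}_{p_j}u+2\operatorname{Var}_{p_k}u.\tag{11}$$

On the ball of radius $\rho$ about $(x_j+x_k)/2$, both densities are at least $c\rho^{-d}\exp(-(|x_j-x_k|+3\rho)^2/8\rho^2)$. If $S$ is connected, any two centers are joined by a chain of at most $C\rho^{-d}$ centers with steps at most $\rho$. Summing along chains gives the last claim. □

### B.2 THE SAMPLER AVOIDS SETS OF VERY SMALL PRIOR MASS

Away from $S$, the field $\omega$ can be as large as the score itself. The next lemma shows that it creates no traps there.

**Lemma B.4.** *There are constants $c_0,C_0$ with the following property. Suppose $\rho h\le c_0$, $\rho\delta\le1$, $q_0\le e^hp$ and $1\le T<\infty$. Then $p(E)\le e^{-C_0h}$ implies $\bar q_T(E)\le C\rho^2$.*

*Proof.* Define

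$$F(z)=\Big(\int e^{-|z-x|^2/2\rho^2}\pi(dx)\Big)^{-1/4},\qquad M(z)=\gamma_z(|X-z|^2)=v+|\mu-z|^2.$$

For every $x\in S$,

$$r(z)^2\le M(z)\le8\rho^2\log F(z)\le|z-x|^2+2\rho^2(h+1+|z-x|).\tag{12}$$

The middle inequality is $\mathrm{KL}(\gamma_z\|\pi)\ge0$. The last follows by restricting the integral to $B(x,\rho^2)$. In particular, $F\le Ce^h$ where $r\le C\rho$, and $\int F\,dq_0\le C\rho^{-d}e^h\int F^{-3}dz\le e^{Ch}$.

Put $K=e^{C_1h^2}$. We choose $C_1$ large in Step 3, and then $c_0$ small. The constants in Steps 1 and 2 do not depend on $C_1$.

*Step 1: drift near the support.* Let $\mathcal L=\Delta+b\cdot\nabla$. By (2),

$$4\rho^4\,\mathcal LF/F=d\rho^2-v-\tfrac34|\mu-z|^2-(\mu-z)\cdot(\tilde\mu-\mu+\rho^2\xi).$$

On $\{F<K\}$, (12) gives $|\mu-z|^2\le8C_1c_0^2$. For small $c_0$, (4) then yields $|(\mu-z)\cdot(\tilde\mu-\mu)|\le v/2$. Also $\rho^2|(\mu-z)\cdot\xi|\le\frac14|\mu-z|^2+\rho^2$. So the right side is at most $(d+1)\rho^2-r^2/2$.

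Considering separately the cases $r^2\ge(2d+10)\rho^2$ and $r^2<(2d+10)\rho^2$, we get $\mathcal LF\le\rho^{-2}(Ce^h-F)$ on $\{F<K\}$. Apply the Itô–Tanaka formula to $F_K=\min(F,K)$. Its local time term is nonpositive, so

$$\mathbb EF_K(Z_\tau)-\mathbb EF_K(Z_0)\le\rho^{-2}\int_0^\tau\big(Ce^h-\mathbb E[(F1_{F<K})(Z_{\tau'})]\big)\,d\tau'.\tag{13}$$

*Step 2: return to the support.* By (8), Gaussian tails and $h\le c_0/\rho$, there is a fixed ball $B$ with $\bar q_T(B^c)\le C\rho^2$. Fix $z\in B$ and a nearest point $x\in S$.

We compare (5), started at $z$, with the Ornstein–Uhlenbeck process of drift $(x-\cdot)/\rho^2$. At time $\rho^2t$ the latter equals $z_t=x+\theta(z-x)+n_t$, where $\theta=e^{-t}$. For $x'\in S$, the choice of $x$ gives $2(x'-x)\cdot(z-x)\le|x'-x|^2$. Hence

$$|x'-z_t|^2-|x-z_t|^2\ge(1-\theta)|x'-x|^2-2|x'-x||n_t|\ge\frac{1-\theta}2|x'-x|^2-\frac{2|n_t|^2}{1-\theta}.$$

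Average over $x'\sim\gamma_{z_t}$, apply (12), and take expectations:

$$\mathbb E\,\gamma_{z_t}(|X-x|^2)\le C\min\{1,\rho^2h/(1-e^{-t})\}.$$

By (4) and the boundedness of $v$, the same bound holds for $\mathbb E|\tilde\mu(z_t)-x|^2$. Put $\tau_0=\rho^2h\le1$. By Girsanov's theorem, the relative entropy of the Ornstein–Uhlenbeck path law with respect to that of (5), on $[0,\tau_0]$, is at most

$$C\int_0^h\Big(\min\Big\{\rho^{-2},\frac h{1-e^{-t}}\Big\}+\rho^2\delta^2\Big)dt\le Ch^2.$$

The event $r(z_h)\le C\rho$ has probability at least $1/2$. For any laws $P,P'$ and event $E'$, we have $\mathrm{KL}(P\|P')\ge P(E')\log(1/P'(E'))-\log2$. Therefore

$$Q_{\tau_0}(z,\{F\le Ce^h\})\ge\alpha:=e^{-Ch^2}\qquad(z\in B).\tag{14}$$

*Step 3: tails of $F$.* By (13), $\bar q_T(F\ge K)\le e^{Ch}T/K$. For large $C_1$, this is at most $\rho^2$ when $T\le\sqrt K$.

For $T>\sqrt K$, combine (13) and (14) to obtain

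$$Q_{\tau_0}F_K\le F_K+Che^h-\tfrac12\alpha K\,1_{B\cap\{F\ge K\}}.$$

Integrating against $\bar q_T$ and using (9) gives, again for large $C_1$,

$$\bar q_T(B\cap\{F\ge K\})\le\frac2\alpha\Big(\frac{Che^h}K+\frac1T\Big)\le\rho^2.$$

In both cases $\bar q_T(F\ge K)\le C\rho^2$. Taking $\tau=T$ in (13) also gives $\int_{F<K}F\,d\bar q_T\le e^{Ch}$. By Markov's inequality, $\bar q_T(F>e^{C_2h})\le C\rho^2$ for some constant $C_2$.

*Step 4: small sets.* Over time $\rho^4$, the Girsanov density of (5) relative to the drift $-z/\rho^2$ has bounded second moment. That Ornstein–Uhlenbeck kernel has density at most $C\rho^{-2d}$. By Cauchy–Schwarz and (9), every Borel set $E'$ satisfies

$$\bar q_T(E')\le C\rho^{-d}|E'|^{1/2}+\rho^4.$$

Take $E'=E\cap\{F\le e^{C_2h}\}$. Since $p\ge cF^{-4}$, we have $|E'|\le Ce^{4C_2h}p(E)$. A large $C_0$ completes the proof. □

### B.3 COMPLETION OF THE PROOF

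It suffices to treat finite $T$. Since $\Lambda\ge\rho$, the bound (7) is trivial unless $\rho h\le c_0$ and $\rho\delta\le1$.

Take $\nu=\hat p$, whose ratio to $p$ is bounded above and below. By bounded reweighting and Lemma B.3, $C_P(\nu)\le e^{Ch}$. Likewise, $\nu$ has a decomposition as in Lemma B.2 with $\rho\le\lambda\le C\Lambda$. Choose $\eta=2^{-n}$, with $n\le Ch$, so small that every set of $\nu$-mass at most $6\eta C_P(\nu)/\rho^2$ has $p$-mass at most $\min(\rho^2,e^{-C_0h})$.

Here $g=\omega+\xi$. By Proposition 3.1(a), $|\omega|\le C\rho^{-2}$ everywhere, and $|\omega|\le C\rho^2h^2$ outside a set of $\nu$-mass at most $\rho^8\eta$. For $T\ge e^{Ch}$, Lemma B.1 therefore gives (10) with $\beta=C(\rho^2h^2+\delta)$.

Put $a=5n\beta\lambda$. We may assume that $a$ and $\rho$ are small, since otherwise (7) is trivial. Lemmas B.2 and B.4 give a set $E$ with $\nu(E)+\bar q_T(E)\le C\rho^2$, outside which

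$$1+\bar q_T/\nu=e^m(1+O(a)).$$

Integrating over $E^c$ against $\nu$ shows that $e^m=2+O(a+\rho^2)$. Thus $|\bar q_T/\nu-1|\le C(a+\rho^2)$ on $E^c$, and so $\mathrm{TV}(\bar q_T,\hat p)\le C(a+\rho^2)$. Proposition 3.1(a) now gives (7). □

## C PROOF OF THEOREM 3.4

Constants in this appendix may depend on $D$ and on the first scale $\varepsilon_1$.

*Step 1: a chain with unequal steps.* Let $L=1/\varepsilon$ be a large power of $12$, and put $W=L^{(D-1)/2}$. In the grid $(3,3)+6\mathbb Z^2$, choose a self-avoiding nearest-neighbor path $\zeta_1,\dots,\zeta_J$ from $(3,3)$ to $(-3,-3)$ that lies in $[-W,W]^2$ and is $C$-dense there. For example, sweep the upper half outward, descend along one side, and sweep the lower half inward. Then $J\asymp W^2$, and $J$ is odd by parity.

Build a chain in $\mathbb Z^3$ as follows.

1. Start with $(0,0,0),(0,0,3),(0,3,3)$.
2. For $k=1,\dots,J$, traverse the row $[3,L-3]\times\{\zeta_k\}$. Move rightward in steps of $3$ if $k$ is odd, and leftward in steps of $2$ if $k$ is even. Pass from each row to the next in two steps of length $3$.
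3. Finish with $(L,-3,-3),(L,0,-3),(L,0,0)$.

Scale by $\varepsilon$, and call the vertices $x^0=0,\dots,x^N=\mathbf e_1$. They have three properties.

- **(G1)** Consecutive vertices are at most $3\varepsilon$ apart. All other pairs are at least $\sqrt{13}\,\varepsilon$ apart.
- **(G2)** Every vertex is at least $\sqrt{13}\,\varepsilon$ from $12\varepsilon\mathbb Z^3\setminus\{0,\mathbf e_1\}$.
- **(G3)** $N\asymp\varepsilon^{-D}$, and the vertices form a $C\varepsilon$-dense subset of the box $[0,1]\times[-\varepsilon^{(3-D)/2},\varepsilon^{(3-D)/2}]^2$.

For (G1), note that distinct unscaled rows are at least $6$ apart, and that $(3,0,3)$ and $(L-3,0,-3)$ are not vertices. The closest nonconsecutive pairs occur at corners between steps of lengths $3$ and $2$. For (G2), all but the first two and last two vertices have two unscaled coordinates equal to $3$ modulo $6$. The remaining four are at distance at least $9\varepsilon$.

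*Step 2: the prior.* Fix a small $\varepsilon_1$ and put $\varepsilon_{n+1}=\varepsilon_n^{169}$. Let $V_n$, $\Gamma_n$ and $B_n$ be the vertex set, polygonal curve and box at scale $\varepsilon_n$. Put $Y_0=\emptyset$ and $Y_n=(\Gamma_1\cup\dots\cup\Gamma_n)\cap\varepsilon_n\mathbb Z^3$. Define

$$\pi\propto\sum_{n\ge1}\varepsilon_n^4\sum_{x\in V_n\cup Y_{n-1}}\delta_x.$$

Generation $n$ has mass at most $C\varepsilon_n$. The support is $S=\overline{\bigcup_n\Gamma_n}$, which is connected because every curve contains $0$. The boxes are nested, so $S\subset\Gamma_1\cup\dots\cup\Gamma_{n-1}\cup B_n$.

It follows that $Y_n$ is $C\varepsilon_n$-dense in $S$. Each of its points has mass at least $c\varepsilon_{n+1}^4$. Since $\varepsilon_{n+1}$ is a fixed power of $\varepsilon_{n-1}$, the prior is regular.

For $\varepsilon_n\le t<\varepsilon_{n-1}$, the first $n-1$ curves have total length at most $Ct^{1-D}$. The box $B_n$ is covered by $Ct^{-1}(1+\varepsilon_n^{3-D}t^{-2})\le Ct^{-D}$ balls of radius $t$. So $S$ has dimension at most $D$.

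*Step 3: a comparison density.* Fix a large $n$, write $\varepsilon=\varepsilon_n$, and define $\rho$ by $e^{-\varepsilon^2/8\rho^2}=\varepsilon^{13}$. Let $p',\gamma'_z,\mu',\Sigma'$ correspond to the restriction of $\pi$ to $V_n$. This restriction has mass at least $c$, because $0$ and $\mathbf e_1$ do. Put

$$\Delta^i=x^{i+1}-x^i,\qquad k_i=(\Delta^i_1)^3x^i_1,\qquad\theta_i(z)=\gamma'_z(\{x^{i+1},\dots,x^N\}),$$

$$\Phi=\sum_ik_i\int_0^{\theta_i}t(1-t)\,dt,\qquad\nu\propto p'e^{\ell(\mu')+\Phi}.$$

Since $\sum_i|k_i|\le CN\varepsilon^3\le C$, the ratio $\nu/p'$ is bounded above and below. With $\ell=-x_1^2/2$, equations (2) and (4) give

$$z+\rho^2\tilde s=\mu-\frac{\mu_1\Sigma\mathbf e_1}{1+\Sigma_{11}},$$

$$z+\rho^2\nabla\log\nu=\mu'-\mu'_1\Sigma'\mathbf e_1+\sum_ik_i\theta_i(1-\theta_i)\operatorname{Cov}_{\gamma'_z}\big(X,1_{\{x^{i+1},\dots,x^N\}}\big).$$

These are bounded functions of $\gamma_z$ and $\gamma'_z$ respectively, and are $C$-Lipschitz in total variation. When both are evaluated at a two-point law $(1-\theta)\delta_{x^i}+\theta\delta_{x^{i+1}}$, their difference is

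$$\theta^2(1-\theta)^2(\Delta_1^i)^3\Big(\frac{\mu_1}{1+\Sigma_{11}}-x^i_1\Big)\Delta^i=O(\varepsilon^5).\tag{15}$$

We next show that the conditional laws are nearly of this form. If $|x-x'|\ge\sqrt{13}\,\varepsilon$, then

$$\int\sqrt{\phi_\rho(z-x)\phi_\rho(z-x')}\,dz=e^{-|x-x'|^2/8\rho^2}\le\varepsilon^{169}.$$

We use this with $ab/(a+b)\le\sqrt{ab}$. By (G1),

$$\int\gamma'_z(x^i)\gamma'_z(x^j)\,dp'\le\varepsilon^{169}\qquad(|i-j|\ge2).$$

The at most $C\varepsilon^{-3}$ atoms of generations up to $n$ that lie outside $V_n$ are covered by (G2). Later generations have total mass at most $C\varepsilon^{169}$. Hence

$$\int\mathrm{TV}(\gamma_z,\gamma'_z)\,dp'=\int\frac{p'(p-p')}p\,dz\le C\varepsilon^{163}.$$

By Markov's inequality, outside a set of $\nu$-mass at most $C\varepsilon^{143}$ we have $\mathrm{TV}(\gamma_z,\gamma_z')\le\varepsilon^7$, and all the products above are at most $\varepsilon^{20}$. There, any two vertices of $\gamma'_z$-mass exceeding $\varepsilon^{10}$ are consecutive. Both laws are thus within $C\varepsilon^7$ of a single two-point law as in (15).

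So $g=\tilde s-\nabla\log\nu$ satisfies $|g|\le C\varepsilon^5/\rho^2$ outside this set, and $|g|\le C/\rho^2$ everywhere. For $u=\log(1+q_\infty/\nu)$, Lemma B.1 gives (10) with $\beta=C\varepsilon^5/\rho^2$ and $\eta\asymp\varepsilon^{133}$.

*Step 4: the bias.* Decompose $\nu$ with one component per vertex, so that $\lambda\asymp N\rho$. Each vertex has mass at least $c\varepsilon^4$. The overlap $\int\min$ of consecutive Gaussians is at least $c\,e^{-(3\varepsilon+3\rho)^2/8\rho^2}\ge\varepsilon^{118}$. Applying (11) along the chain gives $C_P(\nu)\le CN^2\rho^2\varepsilon^{-122}$.

By Lemma B.2, outside a set of $\nu$-mass at most $C\varepsilon^{11}$,

$$|u-m|\le C\varepsilon^{4-D}\log^{3/2}(1/\varepsilon)=o(\varepsilon^{3-D}).\tag{16}$$

The median $m$ is bounded, because $u\ge0$ and $\int e^ud\nu=2$.

Each rightward row contributes $(\frac92+o(1))\varepsilon^2$ to $\sum_ik_i$, and each leftward row contributes $-(2+o(1))\varepsilon^2$. The other steps contribute $O(\varepsilon^3)$ in total. Therefore

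$$\Phi_*:=\tfrac16\sum_ik_i\asymp J\varepsilon^2\asymp\varepsilon^{3-D}.$$

The balls $B(0,\rho)$ and $B(\mathbf e_1,\rho)$ each have $p_y$-mass at least $c$. On each, $\gamma_z$ gives mass $1-O(\varepsilon^{10})$ to the center. Hence $\nu/p_y$ equals $a_0+O(\varepsilon^{10})$ on the first and $a_0e^{\Phi_*}+O(\varepsilon^{10})$ on the second, with the same $a_0\asymp1$.

By (16), there are $a\ge0$ and two sets, each of $p_y$-mass at least $c$, on which $q_\infty/p_y$ equals $a+o(\Phi_*)$ and $ae^{\Phi_*}+o(\Phi_*)$ respectively. One of these values differs from $1$ by at least $c\Phi_*$. Thus $\mathrm{TV}(q_\infty,p_y)\ge c\varepsilon^{3-D}\ge c\rho^{3-D}$. □

## D PROOF OF THEOREM 3.5

Write $S=S_0\cup S_1$, where the parts are nonempty, compact and at distance $\Delta>0$. Constants may depend on $\pi$ and on $\psi$ below, but not on $\kappa$ or $\varepsilon$. Regularity gives $\rho^2h\to0$.

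*Step 1: the measurement.* Put $d_i=\operatorname{dist}(\cdot,S_i)$ and $\sigma=d_0/(d_0+d_1)$. The function $\sigma$ is Lipschitz. It is affine on every segment of length $\Delta$ from $S_0$ to $S_1$.

Let $\psi=\alpha\psi_0$, where $\psi_0\ne0$ is smooth and supported in $(0.5,0.55)$. For small $\alpha>0$, the equation $\Theta=\theta+\theta(1-\theta)\psi'(\Theta)$ has a unique solution $\Theta(\theta)$, which is smooth on $[0,1]$. Define $H(\theta)=\int_0^\theta\psi'(\Theta(t))\,dt$. Then $H'$ is supported in $(0.5,0.55)$. Expanding in $\alpha$ and integrating by parts,

$$H(1)=\alpha^2\int(t-\tfrac12)\,\psi_0'(t)^2\,dt+O(\alpha^3)>0.$$

Let $\ell$ be the mollification of $\psi\circ\sigma-1$ at a small scale $\kappa$, and put $A=\sqrt{-2\ell}$. This operator is smooth. It is constant near $S$, so $p_y=p$. By (3), $|\tilde\mu-\mu|\le C\sqrt\alpha$, with $C$ independent of $\alpha$. Fix $\alpha$ so small that $|\tilde\mu-\mu|\le0.01\Delta$ and $|\sigma(\tilde\mu)-\sigma(\mu)|\le0.01$.

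Put $\theta(z)=\gamma_z(S_1)$, $\nu\propto pe^{H(\theta)}$, and $\mathcal O=\{r\ge\Delta/4,\ \frac14\le\theta\le\frac34\}$. By (2), $g=\tilde s-\nabla\log\nu$ satisfies

$$\rho^2g=\tilde\mu-\mu-H'(\theta)\operatorname{Cov}_{\gamma_z}(X,1_{S_1}),\qquad\rho^2|g|\le C.$$

*Step 2: the drift in the gap.* We claim that for every $\varepsilon>0$ there is $\kappa>0$ such that, for all small $\rho$,

$$\rho^2|g|\le\varepsilon1_{\mathcal O}\quad\text{on }\{r\le\Delta/2+\kappa\}.\tag{17}$$

Otherwise there is a sequence of violations with $\kappa,\rho\to0$. Pass to a subsequence along which $z\to z^*$ and $\gamma_z\to\gamma$ weakly. Then $r(z^*)\le\Delta/2$. By (12), $\gamma$ is carried by the points of $S$ nearest to $z^*$, so its total variance is at most $\Delta^2/4$. Let $\mu^*$ be its mean and $\theta^*=\gamma(S_1)$.

- If $\theta^*=0$, then $d_0(\mu^*)\le\Delta/2$ and $d_1(\mu^*)^2\ge\Delta^2-\Delta^2/4$. So $\sigma(\mu^*)<0.37$.
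- If $\theta^*=1$, then likewise $\sigma(\mu^*)>0.63$.
- Otherwise, any two nearest points in different parts are antipodal about $z^*$. Hence $\gamma=(1-\theta^*)\delta_{x^0}+\theta^*\delta_{x^1}$ with $|x^1-x^0|=\Delta$, and $\sigma(\mu^*)=\theta^*$.

Suppose $\theta^*\notin[0.4,0.6]$. Then eventually $\nabla\ell(\tilde\mu)=0$ and $H'(\theta)=0$, so $g=0$ by (4).

Suppose instead that $\theta^*\in[0.4,0.6]$. Then eventually $z\in\mathcal O$. The objectives in (3) converge locally uniformly. Every limit point of $\tilde\mu$ is therefore $x^0+t(x^1-x^0)$, where $|t-\theta^*|\le0.01$ and $t$ locally minimizes

$$\frac{(t-\theta^*)^2}{2\theta^*(1-\theta^*)}-\psi(t).$$

Thus $t=\Theta(\theta^*)$, and

$$\rho^2g\to\big[\Theta(\theta^*)-\theta^*-\theta^*(1-\theta^*)H'(\theta^*)\big](x^1-x^0)=0.$$

Both cases contradict the assumed violations, which proves (17).

*Step 3: the energy.* Fix $\varepsilon$ and the corresponding $\kappa$, and put $p^i=(\pi|_{S_i})*\phi_\rho$. We first show that

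$$p(\mathcal O)=e^{-(\Delta^2+o(1))/8\rho^2}.\tag{18}$$

For the upper bound, $p(\mathcal O)\le4\int\min(p^0,p^1)\le4\,\mathbb P(\rho|G|\ge\Delta/2)$. For the lower bound, take a shortest segment from $S_0$ to $S_1$. By (12), $\theta\to0$ before its midpoint and $\theta\to1$ after it. So $\theta=1/2$ at a point within $o(1)$ of the midpoint. Since $|\nabla\theta|\le C/\rho^2$, the set $\mathcal O$ contains a ball of radius $c\rho^2$ about that point, and (12) bounds $p$ from below there.

By (18), $p(r>\Delta/2+\kappa)\le\mathbb P(\rho|G|>\Delta/2+\kappa)=o(p(\mathcal O))$. For $u=\log(1+q_\infty/\nu)$ and small $\rho$, Lemma B.1 and (17) give

$$\mathcal E:=\int|\nabla u|^2dp\le C\varepsilon^2\rho^{-4}p(\mathcal O).\tag{19}$$

*Step 4: the contradiction.* Suppose $\mathrm{TV}(q_\infty,p)\to0$ along a sequence. Since $\theta\to i$ in $p^i$-measure, $u$ converges in $p^i$-measure to

$$c_i=\log\Big(1+e^{-H(i)}\big[\pi(S_0)+\pi(S_1)e^{H(1)}\big]\Big).$$

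These two numbers are distinct and do not depend on $\varepsilon$.

Call two points of $S$ equivalent if a finite chain in $S$, with steps shorter than $\Delta$, joins them. There are finitely many classes. Each is compact, has positive mass, and lies in one $S_i$. By joining the points of a finite net in each class, we may take all steps to be at most some fixed $\Delta'<\Delta$.

Return to the local pieces of Appendix B. By Lemma B.3, (18) and (19), the variances $\operatorname{Var}_{p_j}u$ are exponentially small in $\rho^{-2}$. So are the differences $m_j-m_k$ within a class. Hence $m_j\to c_i$, uniformly over $x_j\in S_i$.

We have $|\nabla\log p_j+(z-x_j)/\rho^2|\le1/(2\rho)$. Integrate $\operatorname{div}(\varphi^2(z-x_j)p_j)$, first for compactly supported $\varphi$, and apply Young's inequality. This gives the Hardy inequality

$$\int\varphi^2|z-x_j|^2dp_j\le C\rho^2\int\varphi^2dp_j+C\rho^4\int|\nabla\varphi|^2dp_j.$$

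Take $\varphi=u-m_j$. By (6), and since $r\ge\Delta/4$ on $\mathcal O$,

$$\int_{\mathcal O}(u-m_j)^2dp_j\le C\rho^4\int|\nabla u|^2dp_j.$$

On $\mathcal O$ we have $p\le4p^i\le4\sum_{x_j\in S_i}w_jp_j$ for both values of $i$. Summing over $j$ and using (19),

$$\int_{\mathcal O}(u-c_i)^2dp\le C\rho^4\mathcal E+o(p(\mathcal O))\le(C\varepsilon^2+o(1))\,p(\mathcal O),\qquad i=0,1.$$

Therefore $(c_0-c_1)^2\le C\varepsilon^2$. This is false if $\varepsilon$ was chosen small enough, which proves the theorem. □
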